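\documentclass[english]{article}
\usepackage{geometry,amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{rem}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Zh}{\widehat{Z}}

\begin{document}

\begin{center}
{\Large \textbf{Entropy Bounds and Minimax Optimality for a Discrete Particle Filter}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We study the estimation of a likelihood which is a sum over discrete histories of length $n$, as in network growth models. Our main assumption is that the weight of a partial history predicts its share of the likelihood up to a bounded factor. Under this assumption, we prove that the discrete particle filter (DPF) with pivotal selection has relative variance $\mathcal{O}((1+H)/N)$, once the number of particles $N$ exceeds a multiple of $1+H$. Here $H$ is the largest conditional entropy of the history, and the bound does not involve $n$. For budgets that are not exponentially large in $H$, we also prove that no algorithm which explores the tree of histories from its root has a better worst-case rate at the same cost, even if it is biased or backtracks. The selection rule matters. We construct duplication attachment networks on which sequential Monte Carlo and the pivotal DPF need $\mathcal{O}(n)$ particles, while the standard DPF, with systematic selection in lexicographic order, is no better with $(n/7)!$ particles than with one.
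\end{abstract}

\section{Introduction}

A protein interaction network is observed once, at the end of a long process of growth. The likelihood of a growth model, such as the duplication attachment (DA) model of Wiuf et al.~(2006), is therefore a sum over all the histories which could have produced the data. These histories are the leaves of a tree, whose depth $n$ is the number of vertices to be removed. Sums of the same form occur in switching state-space models, mixture models and language models.

Wang, Jasra \& De Iorio (2013) compared three estimates of the DA likelihood: importance sampling, sequential Monte Carlo (SMC) and the discrete particle filter (DPF) of Fearnhead (1998) and Fearnhead \& Clifford (2003). The DPF extends each of $N$ partial histories in every possible way and then selects $N$ of the results without replacement. It was the most accurate method in their experiments on small networks. They did not study its variance, expecting it to be no worse than that of SMC. The DPF is known to be unbiased, and its selection probabilities are optimal for a single step. However, it is exact for large $N$, so the usual central limit theory gives no information about it.

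In this article we ask how many particles the DPF needs, and whether any other method can do better. Our main results use one standard assumption, (A1) below, which bounds the ratios of the look-ahead function by a constant $\beta$.

\begin{enumerate}
\item \emph{Entropy replaces length} (Theorem \ref{thm:upper}). With pivotal selection, the DPF has relative variance at most $4\beta(1+H)/N$ whenever this quantity is at most one. Here $H$ is the largest conditional entropy of the history under the posterior. It is at most the logarithm of the number of histories.
\item \emph{This rate is optimal} (Theorem \ref{thm:lower}). Fix $\beta>1$ and consider models with $2^m$ histories, where $5\log(2mN+1)\le m\le n$. Every algorithm which explores the tree from the root with the same budget as the DPF has worst-case relative mean square error at least of order $\min\{1,m/N\}$. In this range, the cost of a small relative error $\varepsilon$ is thus of order $nm/\varepsilon^2$.
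\item \emph{The standard implementation can fail} (Theorem \ref{thm:network}). With systematic selection in lexicographic order, all of the particles can become locked together. On an explicit family of DA networks satisfying (A1), the relative variance is then exponential in $n$ for every $N\le(n/7)!$.
\end{enumerate}

We also give two results for the pivotal DPF which do not need (A1). On every model, its variance is at most $e$ times that of fully adapted multinomial SMC if $N\ge n$. A version of the entropy bound holds for sequential data drawn from the model. The expectation of Wang et al.~(2013) is therefore false for the standard DPF, but it holds in the sense just described once the selection rule is changed.

The closest upper bounds concern SMC. C\'erou et al.~(2011) obtain a relative variance of order $n/N$ under conditions like (A1). The recent bounds of Golowich et al.~(2026) and Zhu \& Lu (2026) also require $N$ to grow at least linearly in $n$ for fixed $\beta>1$. Chopin et al.~(2022) identify resampling schemes which remain stable when a fixed continuous-time model is discretized more finely. Shah \& Kroese (2018) connect the DPF with survey sampling, and Sn{\ae}bjarnarson et al.~(2026) use the same type of pruning for language models. Lim \& Weare (2017) and Weare \& Webber (2023) analyze this pruning in numerical linear algebra under contraction conditions, the latter with pivotal sampling. Thus the algorithm is not new, but we know of no earlier bound for it in terms of entropy.

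On the side of lower bounds, Golowich et al.~(2026) show that particle methods without look-ahead need about $\log n/\log\log n$ particles for sampling. Kolmogorov (2018) bounds the cost of estimating a partition function from Gibbs samples. Our bound concerns a different problem, and it covers backtracking methods such as that of Sinclair \& Jerrum (1989).

Section \ref{sec:model} introduces the models and the assumption. Section \ref{sec:comp} describes the algorithms and states the upper and lower bounds. Section \ref{sec:network} gives the network example, and Section \ref{sec:summary} discusses what remains open. The proofs are in the appendix.

\section{Modelling and Likelihood}\label{sec:model}

\subsection{Model}

A \emph{model} is a finite tree with root $o$, all of whose leaves have depth $n$, together with a weight $\gamma(x)>0$ at each node. Let $\mathsf{E}_k$ be the set of nodes of depth $k$. For a node $x$ we write $|x|$ for its depth, $x^-$ for its parent and $x_{1:j}$ for its ancestor of depth $j$. We write $y\succeq x$ if $y$ is $x$ or a descendant of $x$. Set
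$$
Z_k=\sum_{x\in\mathsf{E}_k}\gamma(x),\qquad Z=Z_n,\qquad
\pi(x)=\frac1Z\sum_{y\in\mathsf{E}_n,\,y\succeq x}\gamma(y),\qquad h(x)=\frac{\pi(x)}{\gamma(x)}.
$$
Here $Z$ is the likelihood, $\pi(x)$ is the posterior probability that the history begins with $x$, and $h$ is the look-ahead function.

Let $H(x)$ be the Shannon entropy, in nats, of the posterior on the leaves conditioned to lie below $x$. We set
$$
H_0=H(o),\qquad H=\max_x H(x),\qquad \bar H=1+\min\{n,H\}.
$$
Note that $H_0\le H\le\log\mathrm{Card}(\mathsf{E}_n)$. Our assumption is the following.

\begin{itemize}
\item[(\textbf{A1})] There is a $\beta\ge1$ such that $h(x)\le\beta h(y)$ whenever $|x|=|y|$.
\end{itemize}

This is the type of inequality which the proof of Proposition 3.1 of Wang et al.~(2013) sets out to establish. We impose it directly, because bounds on one-step weights do not give a useful $\beta$. For example, two non-branching histories with incremental weights $1$ and $2$ have $\beta=2^{n-1}$.

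\subsection{Likelihood Computation}

We use the DA model with parameter $\theta=(1,p,q,0)$ and $p,q\in(0,1)$, as in the experiments of Wang et al.~(2013). A new vertex chooses an existing vertex $u$ uniformly, copies each edge of $u$ independently with probability $p$, and is joined to $u$ with probability $q$.

Let $\mathcal{N}(\nu)$ and $\mathcal{N}[\nu]$ be the open and closed neighbourhoods of a vertex $\nu$. This vertex is \emph{removable} if $\mathcal{N}(\nu)\subseteq\mathcal{N}[u]$ for some $u\ne\nu$. In a graph $G$ with $t$ vertices, its removal has weight $\omega(G,\nu)/\{t(t-1)\}$, where
\begin{equation}\label{eq:omega}
\omega(G,\nu)=\sum_{u\ne\nu:\ \mathcal{N}(\nu)\subseteq\mathcal{N}[u]}
p^{|\mathcal{N}(\nu)\setminus\{u\}|}(1-p)^{|\mathcal{N}(u)\setminus\mathcal{N}[\nu]|}
\,q^{\mathbb{I}\{u\sim\nu\}}(1-q)^{\mathbb{I}\{u\not\sim\nu\}}.
\end{equation}
The nodes of the tree are the sequences of removals, and $\gamma$ is the product of their weights. All maximal sequences have the same length (Wiuf et al., 2006), and $Z$ is the DA likelihood.

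A second example is a latent process $X_{1:n}$ on a finite set, with observations $Y_{1:n}$ and positive joint densities. In this case $\gamma(x_{1:k})=p(x_{1:k},Y_{1:k})$ and $Z=p(Y_{1:n})$.

To compare methods we need a measure of cost. An \emph{exploration algorithm} initially sees the root and its weight. It may \emph{expand} any node that it has seen, which reveals the children of that node and their weights. It finally returns an estimate $\Zh$. Its choices are arbitrary measurable functions of what it has seen and of its own random numbers. Its cost is the number of expansions; memory and all other computation are free.

\section{Computational Methods}\label{sec:comp}

Each method below maintains weights $w_k$ on $\mathsf{E}_k$ with at most $N$ non-zero entries, and so costs at most $nN$. Write $\|w\|$ for the sum of the entries of $w$. We start from $w_0(o)=\gamma(o)$, set
$$
u_k(y)=w_{k-1}(y^-)\frac{\gamma(y)}{\gamma(y^-)},\qquad y\in\mathsf{E}_k,
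$$
and construct $w_k$ so that its conditional mean is $u_k$. The estimate $\Zh=\|w_n\|$ is then unbiased.

\subsection{Sequential Monte Carlo}

SMC with multinomial resampling and the conditionally optimal proposal draws $N$ parents independently from $w_{k-1}/\|w_{k-1}\|$. Each parent $x$ moves to a child chosen in proportion to $\gamma$, and this child receives weight $N^{-1}\|w_{k-1}\|\sum_{y^-=x}\gamma(y)/\gamma(x)$.

Put $S_k=\sum_xw_k(x)h(x)$, so that $S_0=1$ and $S_n=\Zh/Z$. Given the past, $S_k$ is the average of $N$ independent variables with mean $S_{k-1}$. Under (A1) they lie in $[0,\beta^2S_{k-1}]$. This gives the familiar bound (compare C\'erou et al., 2011)
\begin{equation}\label{eq:smc}
\Var(\Zh/Z)\le\Big(1+\frac{\beta^2-1}{N}\Big)^n-1.
\end{equation}
The \emph{fully adapted} version instead draws $N$ nodes independently from $u_k/\|u_k\|$, giving each draw the weight $\|u_k\|/N$.

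The dependence on $n$ remains even if $H\le\log2$. Take two histories which separate at the root, with all weights equal to one except for one leaf of weight $\beta$. The particles follow a Wright--Fisher chain, and both versions have relative variance at least $\big(\frac{\beta-1}{\beta+1}\big)^2\{1-(1-1/N)^{n-1}\}$.

\subsection{Discrete Particle Filter}

At step $k$ the DPF computes $u_k$ and proceeds as follows.
\begin{enumerate}
\item If $u_k$ has at most $N$ non-zero entries, set $\tau_k=0$ and $w_k=u_k$.
\item Otherwise find $\tau_k>0$ such that the numbers $\rho(y)=\min\{1,u_k(y)/\tau_k\}$ sum to $N$. Draw indicators $I(y)$ with means $\rho(y)$ and sum $N$, and set $w_k(y)=I(y)\max\{u_k(y),\tau_k\}$.
\end{enumerate}
In both cases
\begin{equation}\label{eq:mass}
\|w_k\|=\|u_k\|,\qquad \tau_k\le\|u_k\|/N.
\end{equation}
It remains to choose the joint law of the indicators with $0<\rho(y)<1$.

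\emph{Systematic selection} lays intervals of lengths $\rho(y)$ end to end from zero. It keeps those containing one of $U,U+1,\dots$, where $U$ is uniform on $[0,1]$. This is the rule called stratified resampling by Whiteley et al.~(2010) and Wang et al.~(2013). Following Whiteley et al.~(2010), we list the intervals in lexicographic order.

\emph{Pivotal selection} (Deville \& Till\'e, 1998; see also Gerber et al., 2019) takes the first two entries $\rho,\rho'$ lying in $(0,1)$. Put $d=\min\{1-\rho,\rho'\}$ and $d'=\min\{\rho,1-\rho'\}$. The pair is replaced by $(\rho+d,\rho'-d)$ with probability $d'/(d+d')$, and by $(\rho-d',\rho'+d')$ otherwise. This is repeated until every entry is $0$ or $1$, which takes linear time. Each entry is a martingale and the product of two different entries is a supermartingale, so
\begin{equation}\label{eq:neg}
\mathrm{Cov}(I(y),I(y'))\le0,\qquad y\ne y'.
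\end{equation}

\begin{thm}\label{thm:upper}
Assume (A1) and let $c_\beta=\min\{2\beta,(\beta-1)^2\}$. The DPF with pivotal selection, or with any selection rule satisfying \eqref{eq:neg}, has the following properties.
\begin{enumerate}
\item[(a)] If $N\ge2c_\beta\bar H$, then
$$
\E\Big[\Big(\frac{\Zh}{Z}-1\Big)^2\Big]\le\frac{2c_\beta\bar H}{N}.
$$
\item[(b)] For every $N$, $\ \E|\Zh/Z-1|\le4\{\beta(1+H_0)/N\}^{1/2}$.
\item[(c)] For every $N$, the marginal law of a leaf drawn from $w_n/\|w_n\|$ is within $8\beta\bar H/N$ of the posterior in total variation.
\end{enumerate}
\end{thm}

\begin{rem}
A particle which survives a selection has weight at least $\tau_k$, and it is not at risk again until its weight falls below the current threshold. Its accumulated correction is therefore a running maximum. This makes the one-step variances telescope, and what is left is a sum over the places where the posterior branches. The algorithm does not need to know $\beta$ or $H$.
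\end{rem}

\subsection{Optimality}

For $m\le n$, let $\mathcal{M}(n,m,\beta)$ be the class of models of depth $n$ which satisfy (A1), have at most $2^m$ leaves and have at most two children per node.

\begin{thm}\label{thm:lower}
There is an absolute constant $c>0$ with the following property. Let $1<\beta\le2$ and $5\log(2mN+1)\le m\le n$, where $m,n,N$ are positive integers. For every exploration algorithm of cost at most $nN$, there is a model in $\mathcal{M}(n,m,\beta)$ on which
$$
\Prob\Big(\Big|\frac{\Zh}{Z}-1\Big|\ge c\min\Big\{1,(\beta-1)\sqrt{\frac mN}\Big\}\Big)\ge\frac14.
$$
\end{thm}

Under these conditions $\bar H\le1+m\log2\le m$ throughout the class. The two theorems therefore determine the minimax rate.

\begin{cor}
Assume the conditions of Theorem \ref{thm:lower} and that $N\ge2(\beta-1)^2m$. Then, with the infimum taken over exploration algorithms of cost at most $nN$,
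$$
\frac{c^2}{4}\,\frac{(\beta-1)^2m}{N}\ \le\ \inf\ \sup_{\mathcal{M}(n,m,\beta)}\E\Big[\Big(\frac{\Zh}{Z}-1\Big)^2\Big]\ \le\ 2\,\frac{(\beta-1)^2m}{N},
$$
and the pivotal DPF satisfies the upper bound.
\end{cor}

\begin{rem}
Some upper limit on $N$ is necessary, since the DPF is exact when $N\ge2^m$. The classes increase with $\beta$, so for fixed $\beta>2$ and $N\ge4\beta m$ the rate is again $m/N$, with constants depending on $\beta$. The case $m=n$ shows that the quadratic cost implied by \eqref{eq:smc} cannot be avoided, in the worst case, by any exploration algorithm.
\end{rem}

\subsection{Results without (A1)}

The first result applies to every model, and in particular to every DA network.

\begin{prop}\label{prop:compare}
For $n,N\ge2$, the variance of the pivotal DPF estimate is at most $\{N/(N-1)\}^{n-2}$ times that of the fully adapted SMC estimate with $N$ particles. This factor is less than $e$ if $N\ge n$.
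\end{prop}

The second concerns the latent process example of Section \ref{sec:model}. It needs no Markov or mixing property.

\begin{prop}\label{prop:data}
Let $(X_{1:n},Y_{1:n})$ be drawn from the model, and set
$$
R=\max_{1\le k\le n}\frac{p(X_{1:k}|Y_{1:n})}{p(X_{1:k}|Y_{1:k})},\qquad
\Lambda=R\,\{1-\log p(X_{1:n}|Y_{1:n})\}.
$$
Averaging over the data and the algorithm, the pivotal DPF satisfies
$$
\E|\Zh/Z-1|\le6\big(\E\min\{1,\Lambda/N\}\big)^{1/2}.
$$
\end{prop}

\subsection{Parameter Estimation}

Suppose that $\Zh$ is used in the particle marginal Metropolis--Hastings algorithm (Andrieu et al., 2010), and that $\E|\Zh/Z-1|\le\varepsilon$ at every parameter value. Consider a move whose exact Metropolis--Hastings ratio is $r$, and let $W,W'$ be independent values of $\Zh/Z$ at the two parameters. In stationarity the move is accepted with probability
$$
\E\min\{W,rW'\}\ \ge\ \min\{1,r\}\,\E\min\{W,W',1\}\ \ge\ (1-\varepsilon)\min\{1,r\}.
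$$
Hence, if $\beta$ and $H_0$ are bounded uniformly in the parameter, $16\beta(1+H_0)/\varepsilon^2$ particles retain a fraction $1-\varepsilon$ of the ideal acceptance rate, whatever the value of $n$.

\section{A Network Illustration}\label{sec:network}

For $m\ge2$, construct a network $G^{(m)}$ as follows. Begin with a 5-cycle and call one of its vertices $s_0$. For $j=1,\dots,m$, add a new 5-cycle $C_j$ and a new vertex $s_j$, and join every vertex of $C_j$ to both $s_{j-1}$ and $s_j$. Finally attach $m$ pendant vertices to $s_m$. The vertices may be labelled in any way.

\begin{thm}\label{thm:network}
Let $\theta=(1,p,q,0)$ with $0<p<1$ and $0<q\le1/2$. There are constants $\beta,C<\infty$, $\kappa>1$ and $\lambda<1$, depending only on $p$ and $q$, such that the following hold for every $m\ge2$.
\begin{enumerate}
\item[(a)] The model of $G^{(m)}$ has depth $n=7m$ and satisfies (A1). If $N\ge Cn$, then SMC and the pivotal DPF have relative variance at most $Cn/N$.
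\item[(b)] For every $N\le m!$, the estimate of the DPF with systematic selection in lexicographic order has the same law as for $N=1$. It satisfies
$$
\Var(\Zh/Z)\ge\kappa^{m-1}-1,\qquad \E\big[(\Zh/Z)^{1/2}\big]\le\lambda^{m-1}.
$$
\end{enumerate}
\end{thm}

\begin{rem}
The theorem covers the value $\theta=(1,0.66,0.33,0)$ used by Wang et al.~(2013). In (b) the estimate is exponentially too small with high probability, although the particles are always distinct and equally weighted. Neither the effective sample size nor the number of unique particles detects the failure.

Douc et al.~(2005) showed that one step of systematic resampling can fail on a periodically ordered input. Here the DPF creates such an ordering itself and then preserves it.
\end{rem}

\section{Summary}\label{sec:summary}

Under a bound on the look-ahead ratios, the number of particles needed by the pivotal DPF is controlled by the entropy of the history. For budgets that are not exponentially large in that entropy, no exploration algorithm has a better worst-case rate. The systematic DPF has no comparable guarantee, and replacing its selection rule does not change the order of its cost.

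Three questions remain. We have not determined the optimal dependence on $\beta$ as $\beta\to\infty$. We do not claim that (A1) holds with a moderate constant for a typical DA network, and it would be useful to find intermediate weights for which it does. Finally, Theorem \ref{thm:lower} is a worst-case result for weighted trees, and it leaves room for faster methods which use the further structure of a particular model.

\appendix

\section{Relative Variance Results}

In this section we also allow the DPF to skip a selection, by setting $\tau_k=0$ and $w_k=u_k$, at steps determined by the past. Then \eqref{eq:mass} still holds. Let $\mathcal{G}_k$ be generated by the first $k$ steps.

For $x\in\mathsf{E}_k$ put $M(x)=w_k(x)/\gamma(x)$. Given $\mathcal{G}_{k-1}$, the variables $M(y)$, $y\in\mathsf{E}_k$, have means $M(y^-)$ and non-positive covariances. If $y$ is retained then $M(y)=\max\{M(y^-),\tau_k/\gamma(y)\}$. Hence, for $x\neq o$,
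\begin{equation}\label{eq:max}
M(x)=0\qquad\text{or}\qquad M(x)=\max\Big\{1,\max_{1\le j\le|x|}\frac{\tau_j}{\gamma(x_{1:j})}\Big\}.
\end{equation}
Let $v(x)=\Var(M(x))=\E[M(x)(M(x)-1)]$, so that $v(o)=0$.

For a set $B$ of leaves, let $\pi_B(x)$ be the posterior mass of the leaves of $B$ below $x$. Then $S_k^B=\sum_{x\in\mathsf{E}_k}M(x)\pi_B(x)$ is a martingale with mean $\pi(B)$. We omit $B$ when $B=\mathsf{E}_n$. Thus $S_n=\Zh/Z$ and $S_{k-1}=\sum_yu_k(y)h(y)$.

\begin{lem}\label{lem:var}
Define
\begin{equation}\label{eq:V}
V_B=\sum_{y\ne o}\pi_B(y)^2\{v(y)-v(y^-)\}=\sum_xv(x)\Big\{\pi_B(x)^2-\sum_{y^-=x}\pi_B(y)^2\Big\}.
\end{equation}
Then $\Var(S_n^B)\le V_B\le V$. Under (A1), $\Var(S_n)\le c_\beta V/(2\beta)$.
\end{lem}

\begin{proof}
The two sums agree on collecting the coefficient of $v(x)$. For $y\in\mathsf{E}_k$,
$$
v(y)-v(y^-)=\E[\Var(M(y)|\mathcal{G}_{k-1})]\ge0.
$$
The first claim follows by adding the variances of the martingale increments, dropping the non-positive covariances, and using $\pi_B\le\pi$.

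For the second, let $\Sigma$ be the covariance matrix of $w_k$ given $\mathcal{G}_{k-1}$. Its rows sum to zero by \eqref{eq:mass}, and its off-diagonal entries are non-positive. Thus, for any constant $h_*$,
$$
\Var(S_k|\mathcal{G}_{k-1})=\frac12\sum_{y\ne y'}(-\Sigma_{yy'})\{h(y)-h(y')\}^2\le2\sum_y\Sigma_{yy}\{h(y)-h_*\}^2.
$$
Take for $h_*$ the harmonic mean of the largest and smallest values of $h$ on $\mathsf{E}_k$. Then $|h(y)-h_*|\le h(y)(\beta-1)/(\beta+1)$. Taking expectations and summing over $k$ gives
$$
\Var(S_n)\le2\Big(\frac{\beta-1}{\beta+1}\Big)^2V\le\frac{(\beta-1)^2}{2\beta}V.
$$
Together with $\Var(S_n)\le V$, this is the claim.
\end{proof}

\begin{lem}\label{lem:stop}
Let $W_0,\dots,W_n$ be a non-negative martingale with mean one, and suppose that $W'=W_n$ on the event $\{\max_kW_k\le3\}$. Then $\E|W_n-1|\le4\,\E(1-W')^+$.
\end{lem}

\begin{proof}
Put $\delta=\E(1-W_n)^+=\E(W_n-1)^+$. Doob's inequality for $(W_k-1)^+$ gives $\Prob(\max_kW_k>3)\le\delta/2$. Hence $\delta\le\delta/2+\E(1-W')^+$, and $\E|W_n-1|=2\delta$.
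\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Set $g(x)=1-\sum_{y^-=x}\{\pi(y)/\pi(x)\}^2$, so that $V=\sum_xv(x)\pi(x)^2g(x)$. At a leaf $g=1$. At any other node, $g$ is at most one and at most the entropy of the next posterior step, because $1-t\le-\log t$. The chain rule for entropy gives
\begin{equation}\label{eq:chain}
\sum_{y\succeq x}\pi(y)g(y)\le\pi(x)\big(1+\min\{n,H(x)\}\big).
\end{equation}
By \eqref{eq:mass} and (A1), for $1\le j\le|x|$,
\begin{equation}\label{eq:thr}
\frac{\tau_j\,\pi(x)}{\gamma(x_{1:j})}\le\tau_jh(x_{1:j})\le\frac{\|u_j\|h(x_{1:j})}{N}\le\frac{\beta S_{j-1}}{N}.
\end{equation}

(a) Let $S_k^*=\max_{j\le k}S_j$, with $S^*_{-1}=0$, and let $A_k=\sum_{x\in\mathsf{E}_k}M(x)\pi(x)g(x)$. By \eqref{eq:max} and \eqref{eq:thr}, $(M(x)-1)\pi(x)\le\beta S^*_{|x|}/N$. Therefore
$$
V\le\frac\beta N\,\E\sum_{k=0}^nS_k^*A_k=\frac\beta N\sum_{j=0}^n\E\Big[(S_j^*-S_{j-1}^*)\sum_{k\ge j}A_k\Big].
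$$
This rearrangement is a classical device (Garsia, 1973). By \eqref{eq:chain},
$$
\E\Big[\sum_{k\ge j}A_k\Big|\mathcal{G}_j\Big]=\sum_{x\in\mathsf{E}_j}M(x)\sum_{y\succeq x}\pi(y)g(y)\le\bar HS_j=\bar H\,\E[S_n|\mathcal{G}_j].
$$
The Cauchy--Schwarz inequality and Doob's $L^2$ inequality now give
\begin{equation}\label{eq:Vbound}
V\le\frac{\beta\bar H}{N}\E[S_n^*S_n]\le\frac{2\beta\bar H}{N}\E[S_n^2].
\end{equation}
By Lemma \ref{lem:var}, $\Var(S_n)\le(c_\beta\bar H/N)\{1+\Var(S_n)\}$. The variance is finite, because the algorithm has finitely many outcomes, and (a) follows.

(b) Consider the algorithm which skips selection at step $k$ whenever $S_{k-1}>3$, and mark its quantities with a prime. Using the same random numbers, $S_n'=S_n$ on $\{\max_kS_k\le3\}$. By \eqref{eq:max} and \eqref{eq:thr}, $v'(x)\pi(x)\le3\beta/N$. Hence $V'\le3\beta(1+H_0)/N$, by \eqref{eq:chain} at the root. Since $\E(1-S_n')^+\le\frac12\sqrt{V'}$, Lemma \ref{lem:stop} gives (b).

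(c) We may assume that $N\ge4\beta\bar H$, as otherwise the bound exceeds one. Then (a) and \eqref{eq:Vbound} give $V\le4\beta\bar H/N$. For a set $B$ of leaves put $T=S_n^B/S_n\in[0,1]$. We have
$$
\pi(B)-\E T=\E[(T-\pi(B))(S_n-1)],\qquad T-\pi(B)=S_n^B-\pi(B)-T(S_n-1).
$$
By Cauchy--Schwarz and Lemma \ref{lem:var}, $|\pi(B)-\E T|\le2V$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:compare}]
For fully adapted SMC,
$$
\E[w_k(y)w_k(y')|\mathcal{G}_{k-1}]=\Big(1-\frac1N\Big)u_k(y)u_k(y')+\mathbb{I}\{y=y'\}\frac{u_k(y)\|u_k\|}{N}.
$$
By \eqref{eq:mass} and \eqref{eq:neg}, the corresponding quantity for the DPF is at most $N/(N-1)$ times this expression. The expression is a linear function, with non-negative coefficients, of the products of pairs of entries of $u_k$. By induction, every $\E[u_k(y)u_k(y')]$ for the DPF is at most $\{N/(N-1)\}^{k-1}$ times its value for SMC.

For fully adapted SMC we also have
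\begin{equation}\label{eq:onestep}
\Var(S_k|\mathcal{G}_{k-1})=\frac{\|u_k\|}{N}\min_{h_*}\sum_yu_k(y)\{h(y)-h_*\}^2=\frac1{2N}\sum_{y,y'}u_k(y)u_k(y')\{h(y)-h(y')\}^2.
\end{equation}
Chauvet \& Ruiz-Gazen (2017) prove that pivotal sampling has variance no larger than multinomial sampling. That is, for every function $f$ and constant $f_*$,
$$
\Var\Big(\sum_yI(y)f(y)\Big)\le\sum_y\rho(y)\{f(y)-f_*\}^2.
$$
Apply this with $f=\tau_kh$ to the nodes with $0<\rho(y)<1$, and use \eqref{eq:mass}. The conditional variance for the DPF is then at most the expression in \eqref{eq:onestep}. This expression vanishes for $k=n$, where $h$ is constant. Taking expectations and summing over $k\le n-1$ proves the result.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:data}]
Let $W_0=1$ and $W_k=\|u_k\|/Z_k$. Given the first $k-1$ observations and steps of the algorithm, $Y_k$ has density $Z_k/Z_{k-1}$, and the integral of $\|u_k\|$ over $y_k$ is $\|w_{k-1}\|$. Thus $W_k$ is a martingale in the joint filtration of the data and the algorithm, with $W_n=\Zh/Z$.

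Now condition on the data, and mark with a prime the algorithm which skips selection whenever $W_k>3$. Put $b(o)=0$ and $b(x)=\max_{1\le j\le|x|}Z_j/\gamma(x_{1:j})$. By \eqref{eq:mass} and \eqref{eq:max}, $v'(x)\le3b(x)/N$. Regard $R$ and $\Lambda$ as functions of the leaf, and let $B=\{\Lambda\le N\}$. The braces in the second sum in \eqref{eq:V} are non-negative. Substituting the bound on $v'$ there, and returning to the first form, gives
$$
V_B'\le\frac3N\sum_{y\ne o}\pi_B(y)^2\{b(y)-b(y^-)\}
\le\frac3N\sum_{x\in B}\pi(x)\sum_{k=1}^n\pi(x_{1:k})\{b(x_{1:k})-b(x_{1:k-1})\}.
$$
We have $b(x_{1:k})\pi(x_{1:k})\le R(x)$. Summation by parts therefore bounds the inner sum by
$$
R(x)\Big[1+\sum_{k=1}^{n-1}\Big(1-\frac{\pi(x_{1:k+1})}{\pi(x_{1:k})}\Big)\Big]\le\Lambda(x).
$$
Since $S_n'\ge S_n'^B$, averaging over the data gives
$$
\E(1-S_n')^+\le\Prob(\Lambda>N)+\tfrac12\big(3\,\E[(\Lambda/N)\mathbb{I}\{\Lambda\le N\}]\big)^{1/2}.
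$$
The result follows from Lemma \ref{lem:stop}, because $4s+\sqrt{12t}\le6\sqrt{s+t}$ for $s,t\in[0,1]$.
\end{proof}

\section{The Lower Bound}

We choose a model at random and then deform it in a way which changes $Z$ but preserves everything that the algorithm has seen. The argument is in the spirit of the van Trees inequality (Gill \& Levit, 1995) and of the perturbation method of Chatterjee (2019). The extra difficulty is that the deformation depends on the part of the tree which was explored.

\begin{proof}[Proof of Theorem \ref{thm:lower}]
\emph{Step 1: reduction to a binary tree.}
Take a model on the complete binary tree of depth $m$, and let $\ell=\lfloor n/m\rfloor$. Replace each non-leaf node by a chain of $\ell$ nodes of the same weight, the last of which branches. Extend each leaf to depth $n$ by a chain of constant weight. This preserves $Z$ and (A1).

To pass a branch point an algorithm must expand all $\ell$ nodes of its chain. It therefore suffices to treat algorithms on the binary tree which make at most $J=2mN\ge nN/\ell$ expansions. We shall bound the probability of error for a random model. By conditioning on the random numbers, we may assume that the algorithm is deterministic.

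\emph{Step 2: the random model.}
Write $z0,z1$ for the children of $z$, and put $\sigma=\frac12\log\beta$, so that $(\beta-1)/3\le\sigma\le1$. To a real vector $\zeta=(a,b,(\alpha_z,\xi_z)_{|z|<m})$ associate masses $\mu$ and weights $\gamma$ by
$$
\mu(o)=e^a,\qquad\mu(z0)+\mu(z1)=\mu(z),\qquad\frac{\mu(z1)}{\mu(z0)}=e^{\alpha_z},\qquad
\gamma(z)=\mu(z)e^{b|z|+\sigma\xi_z},
$$
with $\xi_z=0$ at the leaves. Then
$$
\log Z=a+bm,\qquad\pi(z)=e^{-a}\mu(z),\qquad h(z)=e^{-a-b|z|-\sigma\xi_z}.
$$
Let the coordinates of $\zeta$ be independent, with density $f(s)\propto\exp\{-1/(1-s^2)\}$ on $(-1,1)$. Their joint density $F$ is smooth and compactly supported. On $\{F>0\}$ the model satisfies (A1), and each child has at most $3/4$ of the mass of its parent. The function $\psi=|(\log f)'|+|(\log f)''|$ is square integrable under $f$.

\emph{Step 3: a deformation which the algorithm cannot see.}
Fix a possible set $\mathcal{I}$ of expanded nodes. Let $\mathcal{T}$ be the corresponding set of nodes seen, and let $\mathcal{F}=\mathcal{T}\setminus\mathcal{I}$. Every path from the root to a leaf meets $\mathcal{F}$ exactly once, and $|\mathcal{F}|=|\mathcal{I}|+1\le J+1$.

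For $z\in\mathcal{T}$, choose $y\in\mathcal{F}$ with $y\succeq z$ with probability $\mu(y)/\mu(z)$, and put $D_z=|y|-|z|$. We write $\langle\cdot\rangle$ for the average over this choice, with $\zeta$ fixed. Let $K_z(t)=\log\langle e^{-tD_z}\rangle$, which is zero for $z\in\mathcal{F}$. Define $\phi^{\mathcal{I}}_t(\zeta)$ by
\begin{equation}\label{eq:flow}
\begin{aligned}
a&\mapsto a+K_o(t),&\qquad b&\mapsto b+t,\\
\alpha_z&\mapsto\alpha_z+K_{z1}(t)-K_{z0}(t),&\qquad \xi_z&\mapsto\xi_z-K_z(t)/\sigma\qquad(z\in\mathcal{I}),
\end{aligned}
\end{equation}
leaving the other coordinates unchanged. For each $z\in\mathcal{T}$, this map multiplies $\mu(z)$ by $e^{-t|z|+K_z(t)}$ and leaves $\gamma(z)$ unchanged.

The maps $\phi_t^{\mathcal{I}}$ form a smooth flow which preserves Lebesgue measure. Indeed, the bijection
$$
(\log\mu(z),\alpha_z)\mapsto(\log\mu(z0),\log\mu(z1))
$$
has Jacobian one. Applying it repeatedly, we may replace the coordinates $(a,(\alpha_z)_{z\in\mathcal{I}})$ by $(\log\mu(y))_{y\in\mathcal{F}}$. We then replace $\xi_z$ by $\sigma^{-1}\log\gamma(z)$ for $z\in\mathcal{I}$, which is a shear. In the new coordinates $\phi_t^{\mathcal{I}}$ is the translation $b\mapsto b+t$, $\log\mu(y)\mapsto\log\mu(y)-t|y|$.

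Let $\Omega_{\mathcal{I}}$ be the set of all real vectors $\zeta$ for which the algorithm expands exactly $\mathcal{I}$. For such a vector, $\phi_t^{\mathcal{I}}$ does not alter the run, so it maps $\Omega_{\mathcal{I}}$ onto itself. Define $\Phi_t=\phi_t^{\mathcal{I}}$ on $\Omega_{\mathcal{I}}$. Then $\Phi_t$ is a measurable flow which preserves Lebesgue measure, and $\Zh\circ\Phi_t=\Zh$.

\emph{Step 4: the deformation changes the law of the model slowly.}
Let dots denote derivatives along $\Phi_t$ at $t=0$, and put $U=\log F$ on $\{F>0\}$. The integral of $F\circ\phi_t^{\mathcal{I}}$ over $\Omega_{\mathcal{I}}$ does not depend on $t$. Since $F$ is smooth with compact support, we may differentiate twice under the integral. Summing over the finitely many $\mathcal{I}$ gives $\int\ddot F=0$. Now $\ddot F=F(\ddot U+\dot U^2)$ on $\{F>0\}$ and $\ddot F=0$ elsewhere. Hence
\begin{equation}\label{eq:fisher}
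\E[\dot U^2]=-\E[\ddot U],
\end{equation}
provided that $\ddot U$ is integrable, which we now show.

We have $\ddot U=\sum_i\{(\log f)''(\zeta_i)\dot\zeta_i^2+(\log f)'(\zeta_i)\ddot\zeta_i\}$. Put $e_z=\langle D_z^2\rangle$. Then $K_z'(0)=-\langle D_z\rangle\in[-\sqrt{e_z},0]$ and $K_z''(0)\in[0,e_z]$. It follows from \eqref{eq:flow} that
\begin{align*}
|\ddot U|&\le\psi(b)+e_o\psi(a)+\sum_{z\in\mathcal{I}}\big\{(e_{z0}+e_{z1})\psi(\alpha_z)+\sigma^{-2}e_z\psi(\xi_z)\big\}\\
&\le\sigma^{-2}\Big[\psi(b)+\psi(a)^2+\sum_{z\in\mathcal{T}}e_z^2+\sum_{z\in\mathcal{I}}\{\psi(\alpha_z)^2+\psi(\xi_z)^2\}\Big].
\end{align*}
Whatever the shape of $\mathcal{T}$, on $\{F>0\}$ we have
$$
\sum_{z\in\mathcal{T}}e_z^2\le\sum_{z\in\mathcal{T}}\langle D_z^4\rangle
=\sum_{y\in\mathcal{F}}\sum_{z\preceq y}\frac{\mu(y)}{\mu(z)}(|y|-|z|)^4
\le(J+1)\sum_{d\ge1}d^4(3/4)^d.
$$
The coordinate $\alpha_z$ affects only the weights of strict descendants of $z$, none of which is seen before $z$ is expanded. So the event $\{z\in\mathcal{I}\}$ is independent of $\alpha_z$. Likewise $\xi_z$ affects only $\gamma(z)$, so $\{z\in\mathcal{T}\}$ is independent of $\xi_z$. As $\mathcal{I}\subseteq\mathcal{T}$,
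$$
\E\sum_{z\in\mathcal{I}}\{\psi(\alpha_z)^2+\psi(\xi_z)^2\}\le\big(\E|\mathcal{I}|+\E|\mathcal{T}|\big)\int\psi^2f\le(3J+1)\int\psi^2f.
$$
Thus $\E|\ddot U|\le C_0^2J/\sigma^2$ for an absolute constant $C_0$. Since $\Phi$ is a flow which preserves Lebesgue measure, \eqref{eq:fisher} gives, for $t>0$,
\begin{equation}\label{eq:tv}
\int|F\circ\Phi_t-F|\le t\int|\dot F|=t\,\E|\dot U|\le\frac{tC_0\sqrt J}{\sigma}.
\end{equation}
From now on let $t=\sigma/(C_0\sqrt J)$, so that the right side equals one.

\emph{Step 5: the deformation changes the likelihood.}
On $\{F>0\}$ we have $\pi(y)\le(3/4)^{|y|}$, so
$$
\langle D_o\rangle\log\tfrac43\le-\sum_{y\in\mathcal{F}}\pi(y)\log\pi(y)\le\log(J+1)\le m/5.
$$
Hence $\langle D_o\rangle\le3m/4$. By Jensen's inequality, $\Phi_t$ increases $\log Z$ by
$$
tm+K_o(t)\ge t(m-\langle D_o\rangle)\ge\Delta,\qquad\text{where}\quad\Delta=\frac{tm}{4}=\frac{\sigma}{4C_0}\sqrt{\frac m{2N}}.
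$$
Let $A$ be the set on which $F>0$, $\Zh>0$ and $|\log\Zh-\log Z|<\Delta/2$. Since $\Phi_t$ preserves $\Zh$, the sets $A$ and $\Phi_t(A)$ are disjoint. Both $F$ and $F\circ\Phi_t$ are probability densities, so \eqref{eq:tv} gives
$$
\Prob(\Phi_t(A))=\int_AF\circ\Phi_t\ge\Prob(A)-\tfrac12.
$$
It follows that $\Prob(A)\le3/4$. Almost surely outside $A$,
$$
|\Zh/Z-1|\ge1-e^{-\Delta/2}\ge\tfrac14\min\{1,\Delta\}.
$$
This event has probability at least $1/4$ on average over the model and the random numbers, and hence for at least one model. Since $\sigma\ge(\beta-1)/3$, the theorem follows.
\end{proof}

\section{The Network Example}

\begin{proof}[Proof of Theorem \ref{thm:network}]
We first show that the histories are exactly the following. The pendant vertices are removed in any order. Then, for $j=m,\dots,1$, the vertex $s_j$ is removed, followed by the vertices of $C_j$ in any order. We call these six removals block $j$.

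Each of these removals is allowed: take $u=s_m$ for a pendant vertex and $u=s_{j-1}$ in block $j$. At each stage every other vertex is of one of three types, none of which is removable.
\begin{itemize}
\item \emph{A cut vertex $s_i$.} If $\mathcal{N}(\nu)\subseteq\mathcal{N}[u]$, the neighbours of $\nu$ stay connected after $\nu$ is deleted, so a removable vertex is not a cut vertex.
\item \emph{A vertex $\nu\in C_i$, with $s_{i-1}$ and $s_i$ both present.} These two vertices are not adjacent, which forces $u\in C_i$. No other vertex of a 5-cycle has both neighbours of $\nu$ in its closed neighbourhood.
\item \emph{A vertex of the initial cycle other than $s_0$.} Here $u$ must lie in that cycle, and the same argument applies.
\end{itemize}
The process ends at the initial 5-cycle, which has no removable vertex, so $n=7m$. We may ignore the factors $1/\{t(t-1)\}$, since they affect neither (A1) nor $\Zh/Z$.

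(a) During the first $m$ steps $h$ is constant on each level, by symmetry. At the end of each block, all histories leave the same graph. Within a block, $h(x)$ is therefore proportional to the total weight of the ways of finishing that block. By \eqref{eq:omega}, blocks $2,\dots,m$ have identical weights, and neither these nor the weights of block 1 depend on $m$. So these totals belong to a fixed finite set of positive numbers, and (A1) holds. The variance bounds follow from \eqref{eq:smc} and Theorem \ref{thm:upper}(a).

(b) During the first $m$ steps all candidates have equal weights. Since $N\le m!$, after these steps the DPF holds exactly $N$ particles. They have equal weights with sum $Z_m$, and they leave the same labelled graph.

Suppose that at some step all $N$ particles have weight $w$ and leave the same graph $G$. Let $\nu_1<\dots<\nu_d$ be its removable vertices, and put $\Omega(G)=\sum_i\omega(G,\nu_i)$. If $d=1$, all particles remove $\nu_1$. If $d\ge2$, the threshold is $w\Omega(G)$, and the children of each particle have inclusion probabilities $\omega(G,\nu_i)/\Omega(G)<1$.

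In lexicographic order the children of the $l$th particle fill the interval $(l-1,l]$, and these $N$ intervals are subdivided in the same way. The points $U+l-1$ thus select the same vertex for every particle. In both cases the new particles have weight $w\Omega(G)$ and again leave a common graph.

By induction the particles move together until the end. Each step removes $\nu_i$ with probability $\omega(G,\nu_i)/\Omega(G)$ and multiplies the total weight by $\Omega(G)$. This law does not depend on $N$. Moreover
$$
\Zh/Z=\prod_{j=1}^mT_j,
$$
where $T_j$ is the product of the values of $\Omega$ in block $j$, divided by its mean. The $T_j$ are independent, and $T_2,\dots,T_m$ have a common law depending only on $p$ and $q$.

It remains to show that $T_2$ is not constant. Consider two histories of the block which agree until three consecutive vertices of $C_2$ remain. The first then removes an end vertex, leaving two adjacent vertices. The second removes the middle vertex, leaving two non-adjacent vertices. By \eqref{eq:omega}, the next values of $\Omega$ are respectively
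$$
2pq\{1+(1-p)^5\}\qquad\text{and}\qquad2q(1-p)^6+2p(1-q)\{1+5(1-p)^3\}.
$$
The second is strictly larger when $q\le1/2$, and all the other values of $\Omega$ in the block agree. Hence $\kappa=\E[T_2^2]>1$ and $\lambda=\E[T_2^{1/2}]<1$. Since $\E[T_1^2]\ge1$ and $\E[T_1^{1/2}]\le1$, both bounds follow.
\end{proof}

\end{document}
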